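# Sharp Privacy Coefficients for Larger Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A private histogram with expected relative error $r$ can give a group of size $n$ a zero-concentrated differential privacy (zCDP) budget $v(n)$ of order $n^{-2}$. Fitzsimons proved that this order is optimal, placed the small-error coefficient $C_\star$ between $\pi/(4e^2)$ and $1/\pi$, and asked for its value. We prove that $C_\star=(2a/3)^3=0.3133\ldots$, where $-a$ is the largest zero of the derivative of the Airy function.

We also characterize the optimal coefficients at every fixed $0<r<1$. The smallest possible $\limsup n^2v(n)$ is approached by multiplicative noise, and log-Gaussian noise is never optimal. The smallest possible $\liminf n^2v(n)$ is strictly lower, so no budget is best at all large counts. As $r\uparrow1$, the two coefficients are asymptotic to $1/(4\ell)$ and $\omega^2(1-r)^2/(4\ell)$, where $\ell=\log\frac1{1-r}$ and $\omega e^{\omega}=1/e$. The earlier lower bound had order $(1-r)^6$.

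## 1. The problem, its two coefficients, and the main result

Consider a histogram over fixed disjoint groups in which a count $n$ must be released with expected absolute error below $r\max\{n,1\}$. Pujol and Desfontaines (2023) proposed turning the growing error allowance into a privacy budget $v(n)$ that shrinks with $n$. Call a budget *feasible* if some mechanism achieves it at this accuracy (Definition 2.1).

Put $\sigma_r=\Phi^{-1}((1+r)/2)$, where $\Phi$ is the standard normal distribution function. Fitzsimons (2026) gave log-Gaussian mechanisms with $\lim n^2v(n)$ arbitrarily close to $1/(2\sigma_r^2)$, and proved that every feasible budget satisfies
$$\liminf_{n\to\infty}n^2v(n)\ge\frac{(1-r)^6}{128r^2(1+r)^2}.\tag{1}$$
The best constants for the two halves of that theorem are
$$\overline C(r)=\inf_{v}\limsup_{n\to\infty}n^2v(n),\qquad \underline C(r)=\inf_{v}\liminf_{n\to\infty}n^2v(n),$$
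where $v$ ranges over feasible budgets. The first describes what can be promised to all large groups at once. The second is the largest number that can replace the right side of (1).

Let $-a=-1.01879\ldots$ be the largest zero of $\mathrm{Ai}'$, and let $\omega=0.27846\ldots$ solve $\omega e^\omega=1/e$. Set
$$A=(2a/3)^3=0.313317\ldots.$$
If $X$ has a positive $C^1$ density $f$ on $\mathbb R$, define
$$\rho(f)=\sup_{t\ne0}\frac1{t^2}\log\mathbb E\,e^{-tf'(X)/f(X)}.$$

**Theorem 1.1 (Optimal coefficients).**

(i) *For every $0<r<1$,*
$$\overline C(r)=\inf\Big\{\rho(f):\int|e^x-1|f(x)\,dx<r\Big\},\qquad \frac1{\pi\sigma_r^2}\le\overline C(r)<\frac1{2\sigma_r^2},$$
*and*
$$\frac{\omega^2(1-r)^2}{4r^2\log\frac e{1-r}}\le\underline C(r)<\overline C(r).\tag{2}$$
*The first inequality in (2) is tight up to an absolute constant on all of $(0,1)$.*

(ii) *For every $0<r<1$,*
$$\underline C(r)\ge\frac A{r^2}\big[1-4r^{2/3}\big]_+^3,\qquad \overline C(r)\ge\frac A{r^2}-5.$$
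*As $r\downarrow0$, $\overline C(r)=A/r^2+O(1)$. In particular, the small-error coefficient is*
$$C_\star=\lim_{r\downarrow0}r^2\underline C(r)=\lim_{r\downarrow0}r^2\overline C(r)=A.$$

(iii) *As $r\uparrow1$,*
$$\underline C(r)\sim\frac{\omega^2(1-r)^2}{4\log\frac1{1-r}},\qquad \overline C(r)\sim\frac1{4\log\frac1{1-r}}.$$

*Proof.* Theorems 5.1 and 5.2 identify $\overline C$ and $\underline C$ with variational quantities $M$ and $B$, which the other results estimate. Part (i) then follows from Propositions 6.1, 6.3, 7.1 and 7.2. Tightness in (2) follows from Proposition 4.4 near $r=1$, and from $1/(2\sigma_r^2)\le1/(\pi r^2)$ elsewhere. Part (ii) combines Corollary 3.4 with Propositions 6.2 and 6.4. Part (iii) combines (i) with Propositions 4.4 and 6.3 and the estimate $\sigma_r^2\sim2\log\frac1{1-r}$. ∎

The lower bound in (2) exceeds (1) at every $r$, because $\omega^2/4>1/52$ and $(1-r)\log\frac e{1-r}\le1$.

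> **Where the Airy constant comes from.** The zCDP cost of shifting a density is determined by the sub-Gaussian variance proxy of its score. This proxy is at least the Fisher information, which the Airy density minimizes at a given mean absolute error. For that density the proxy equals the Fisher information, so the higher Rényi orders add no cost.

### 1.1 Contributions and earlier work

The table records what is borrowed and how it is used.

| Ingredient | Source | Use in this paper |
|---|---|---|
| Problem and $n^{-2}$ rate | Pujol and Desfontaines (2023) pose the problem. Fitzsimons (2026) repairs it at zero and proves the rate. | We keep the repaired formulation and study its best constants. |
| Noise in log space | Le Ny and Pappas (2013); Finley et al. (2026) | We optimize the noise law and show that nothing else lowers $\overline C$. |
| Airy density | Ernst (2017) and Alghamdi et al. (2023) minimize Fisher information under an absolute-moment constraint. The latter apply this to privacy under many compositions. | We prove a zCDP bound for all orders and all shifts. |
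| Scores and shifts | Wang (2014) and Altschuler and Chewi (2024) relate entropy bounds on derivatives to shift Harnack inequalities. | Lemma 3.1 is a zCDP form of this principle. |
| Converse methods | Hunt–Stein averaging, used in privacy by Geng and Viswanath (2012); the differential-inequality method of Hodges and Lehmann (1951) | We adapt them in Theorem 5.1 and Proposition 6.2. |
| zCDP to Gaussian DP | Chen, Pandey and Awan (2026); see Zhang (2026) for a related convex-order bound | Their conversion is used only for the bound $1/(\pi\sigma_r^2)$. |

The closest work is Fitzsimons (2026), whose bounds are the best we know of for this problem. That paper suggests non-Gaussian noise and higher Rényi orders as routes to improvement, and we use both.

### 1.2 Scope

Both coefficients receive exact variational formulas for every $r$, and exact leading terms at both ends of $(0,1)$. We do not evaluate them in closed form at intermediate $r$, and we do not claim that the infima are attained.

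Fitzsimons defines $C_\star$ as the infimum of $\liminf_{r\downarrow0}\liminf_n r^2n^2v_r(n)$ over mechanisms with error at most $rn$ for $n\ge1$. Our converses use only this weaker requirement, while our constructions meet the strict one at every count. Theorem 1.1(ii) therefore determines $C_\star$ as originally defined.

## 2. The formal problem and the zCDP distance

Throughout, $N$ is standard normal with density $\varphi$, and auxiliary random variables are independent unless stated otherwise. For probability laws $P,Q$, let
$$d(P,Q)^2=\sup_{\alpha>1}\frac{\max\{D_\alpha(P\|Q),D_\alpha(Q\|P)\}}{\alpha},$$
where $D_\alpha$ is Rényi divergence. We apply $d$ to random variables through their laws.

**Definition 2.1 (Feasible budget).** A finite nonincreasing $v:\mathbb Z_{\ge0}\to\mathbb R_{\ge0}$ is *feasible* at tolerance $r$ if there are real random variables $Y_0,Y_1,\ldots$ with
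$$\mathbb E|Y_n-n|<r\max\{n,1\}\quad(n\ge0),\qquad d(Y_{n-1},Y_n)^2\le v(n)\quad(n\ge1).$$

This is the one-coordinate form of count-dependent group-wise zCDP. Running such a sequence independently in each group gives a histogram mechanism with the same budget. Conversely, one coordinate of a histogram mechanism, followed along nested datasets, gives such a sequence.

We use the following standard facts (Bun and Steinke, 2016; van Erven and Harremoës, 2014).

- Postprocessing does not increase $d$, and $d^2$ is subadditive over independent components.
- The distance between two mixtures with the same weights is at most the supremum of the distances between corresponding components.
- For laws on $\mathbb R$, $d$ is jointly lower semicontinuous under weak convergence.
- We have $d(\sigma N+h,\sigma N)^2=h^2/(2\sigma^2)$. Laws with a bounded log-likelihood ratio are at finite distance.

**Lemma 2.2 (Chains and tests).** *The distance $d$ satisfies the triangle inequality. For every measurable $T$ with values in $[0,1]$,*
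$$\sqrt{-\log\mathbb E_QT}\le\sqrt{-\log\mathbb E_PT}+d(P,Q).\tag{3}$$

*Proof.* By van Erven and Harremoës (2014, Theorem 30),
$$(\alpha-1)D_\alpha(P\|Q)=\sup_{R:\,\mathrm{KL}(R\|P)<\infty}\big\{(\alpha-1)\mathrm{KL}(R\|Q)-\alpha\,\mathrm{KL}(R\|P)\big\}.$$
Also $\inf_{\alpha>1}\{\frac{\alpha}{\alpha-1}k+\alpha c^2\}=(\sqrt k+c)^2$. Hence $d(P,Q)\le c$ holds exactly when, for all $R$,
$$\sqrt{\mathrm{KL}(R\|Q)}\le\sqrt{\mathrm{KL}(R\|P)}+c$$
and the same holds with $P,Q$ exchanged. The triangle inequality follows.

For an event $E$, take $R=P(\cdot\mid E)$. Then $\mathrm{KL}(R\|P)=-\log P(E)$ and $\mathrm{KL}(R\|Q)\ge-\log Q(E)$, which proves (3) for indicators. For general $T$, first postprocess to a Bernoulli variable with parameter $T$. ∎

## 3. Feasibility via multiplicative noise

We begin with the exact privacy cost of a location family.

**Lemma 3.1 (Score criterion).** *If $X$ has a positive $C^1$ density $f$, then*
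$$\sup_{h\ne0}\frac{d(X+h,X)^2}{h^2}=\rho(f).$$

*Proof.* Write $S=-f'/f$ and $f_u=f(\cdot-u)$. Suppose first that $\rho=\rho(f)$ is finite. Fix $h$, $\alpha>1$ and $L>0$. Let $Z_L=\int_{-L}^Lf_h^\alpha f^{1-\alpha}$, and let $R$ have density $f_h^\alpha f^{1-\alpha}/Z_L$ on $[-L,L]$.

The function $k(u)=\mathrm{KL}(R\|f_u)$ is positive and $C^1$, with $k'(u)=-\int S(x-u)\,R(dx)$. The Donsker–Varadhan inequality gives $-tk'(u)\le k(u)+\rho t^2$ for all real $t$. Thus $|k'|\le2\sqrt{\rho k}$, and $\sqrt{k(0)}\le\sqrt{k(h)}+\sqrt\rho\,|h|$. Consequently,
$$\log Z_L=(\alpha-1)k(0)-\alpha k(h)\le\sup_{y}\big\{(\alpha-1)(y+\sqrt\rho|h|)^2-\alpha y^2\big\}=\alpha(\alpha-1)\rho h^2.$$
Letting $L\to\infty$ gives $D_\alpha(f_h\|f)\le\alpha\rho h^2$. Replacing $h$ by $-h$ and translating gives the other direction.

Conversely, suppose $d(X+h,X)^2\le\rho h^2$ for all $h$. Fix $t\ne0$, put $\alpha=t/h$, and let $h\to0$ with the sign of $t$. Then $(f_h/f)^\alpha\to e^{tS}$ pointwise. Fatou's lemma gives
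$$\mathbb Ee^{tS(X)}\le\liminf e^{\alpha(\alpha-1)\rho h^2}=e^{\rho t^2}.\qquad∎$$

Define
$$M(r)=\inf\{\rho(f):\mathbb E|e^X-1|<r\},$$
where $X$ has a positive $C^1$ density $f$.

**Proposition 3.2 (Mechanism and budget).** *Suppose $\mathbb E|e^X-1|<r$ and $\rho(f)<\infty$. Release $Y_n=ne^X$ for $n\ge1$, and $Y_0=\frac r2e^X$. This makes the budget*
$$v(0)=v(1)=\rho(f)\log^2\frac2r,\qquad v(n)=\rho(f)\log^2\frac n{n-1}\quad(n\ge2)$$
*feasible. Hence $\overline C(r)\le M(r)$.*

*Proof.* The error is below $rn$ for $n\ge1$, and below $r(1+r)/2<r$ at zero. Privacy is Lemma 3.1 applied to $\log Y_n$. The budget is nonincreasing because $2/r>2$. ∎

### 3.1 Airy noise

Let $\psi(x)=\mathrm{Ai}(|x|-a)$. This function is positive, and it is $C^2$ because $\mathrm{Ai}'(-a)=0$. It satisfies $\psi''=(|x|-a)\psi$, and both $\psi$ and $\psi'$ decay faster than any exponential. The odd function $w=-\psi'/\psi$ therefore satisfies
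$$w'=w^2+a-|x|.\tag{4}$$
Let $f_{\rm Ai}$ be the probability density proportional to $\psi^2$. Its score $-f_{\rm Ai}'/f_{\rm Ai}$ is $2w$.

**Lemma 3.3 (The Airy score).** *We have $0<w'\le a$ and $w(x)^2\le|x|$. If $X\sim f_{\rm Ai}$, then*
$$\mathbb E|X|=\rho(f_{\rm Ai})=2a/3.$$

*Proof.* For $x\ge0$, the function $\psi^2w'=\psi'^2-(x-a)\psi^2$ has derivative $-\psi^2$ and vanishes at infinity. Hence
$$w'(x)=\frac{\int_x^\infty\psi^2}{\psi(x)^2}=\int_0^\infty\exp\Big(-2\int_x^{x+u}w\Big)du.\tag{5}$$
The first expression shows that $w$ increases. The second then shows that $w'$ decreases on $[0,\infty)$. Thus $w'\le w'(0)=a$, and (4) gives $w^2\le|x|$.

Multiplying (5) by $f_{\rm Ai}$ and integrating gives $\mathbb Ew'(X)=\mathbb E|X|$. Integration by parts gives $\mathbb Ew'(X)=2\,\mathbb Ew(X)^2$. Taking expectations in (4) now yields
$$\mathbb E|X|=\mathbb Ew'(X)=2a/3,\qquad \mathbb Ew(X)^2=a/3.$$

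Let $m(t)=\mathbb Ee^{2tw(X)}$, which is finite and even. For $t\ge0$, integration by parts and symmetry give
$$m'(t)=2t\,\mathbb E\big[w'(X)e^{2tw(X)}\big]=2t\,\mathbb E\big[w'(X)\cosh(2tw(X))\big].$$
In the last expectation, the first factor decreases with $|X|$ and the second increases. Their covariance is therefore nonpositive, so $m'(t)\le2t(2a/3)m(t)$. Hence $m(t)\le e^{2at^2/3}$. The constant is exact as $t\to0$, since $m''(0)=4a/3$. ∎

**Corollary 3.4 (Small-error upper bound).** *As $r\downarrow0$, $M(r)\le A/r^2+O(1)$.*

*Proof.* Use $sX$ with $X\sim f_{\rm Ai}$. Its density has $\rho=2a/(3s^2)$. By symmetry,
$$\mathbb E|e^{sX}-1|=\mathbb E\sinh(s|X|)=\tfrac{2a}3s+O(s^3).$$
Take $s=\frac{3r}{2a}(1-cr^2)$ with a sufficiently large absolute constant $c$. ∎

## 4. Feasibility at selected counts

A budget can drop sharply at one count and then stay constant for a long stretch. Rescaling that count to $1$ suggests the following object.

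**Definition 4.1 (Paths).** An *$(r,\rho)$-path* is a family of laws $(Q_\theta)_{\theta\ge1}$ on $\mathbb R$ such that, for all $\theta,\theta'\ge1$,
$$\mathbb E_\theta|Y-\theta|\le r\theta,\qquad d(Q_\theta,Q_{\theta'})\le\sqrt\rho\,|\theta-\theta'|.$$
Here $\mathbb E_\theta$ means that $Y\sim Q_\theta$. Let $B(r)$ be the infimum of those $\rho$ for which such a path exists.

The example $Y=\theta+rN$ shows that $B(r)$ is finite. To turn a path into a mechanism, we first make room in the error constraint and then join rescaled copies.

**Lemma 4.2 (Slack).** *If $\rho>B(r)$, there is an $(r',\rho)$-path with $r'<r$.*

*Proof.* Take an $(r,\rho_0)$-path with $\rho_0<\rho$. Choose $0<\gamma<1$ and $\sigma>0$ with $\rho_0/\gamma^2+1/(2\sigma^2)\le\rho$.

At $\theta$, draw $Y\sim Q_{1+(\theta-1)/\gamma}$ and put $Y'=1+\gamma(Y-1)$. Then $\mathbb E|Y'-\theta|\le r(\theta-1+\gamma)$. Also draw $Z=\theta+\sigma N$. Output $Z$ if $Z>T$, and $Y'$ otherwise. This family meets the privacy condition with constant $\rho$.

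Write $p=\Pr(Z>T)$. By Cauchy–Schwarz, the error is at most
$$e(\theta)=(1-p)r(\theta-1+\gamma)+\sigma\sqrt p=r\theta-r(1-\gamma)+\big[\sigma\sqrt p-pr(\theta-1+\gamma)\big].$$
For $\theta\le T/2$, the bracket is at most $\sigma\sqrt{\Pr(\sigma N>T/2)}$. For $\theta>T/2>1$, it is at most $\sigma^2/(4r(T/2-1))$. A large $T$ therefore makes $e(\theta)<r\theta$ for all $\theta$. Since $e(\theta)/\theta$ is continuous and tends to zero, its supremum $r'$ is below $r$. ∎

**Proposition 4.3 (Joining paths).** *For each $\rho>B(r)$ there is $R$ with the following property. For any integers $1=n_0<n_1<\cdots$ with $n_{k+1}\ge Rn_k$, some feasible budget satisfies*
$$v(n)=\rho/n_k^2\qquad(n_k<n\le n_{k+1}).$$
*Hence $\underline C(r)\le B(r)$.*

*Proof.* Take the path from Lemma 4.2 and choose $\varepsilon>0$ with $r'+6\varepsilon<r$. Choose $R\ge2$ so large that
$$q=\sup_{y\ge R}ye^{-\varepsilon^2\rho y^2/4}$$
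satisfies $q<1$ and $q+4q/(1-q)\le\varepsilon$.

*Construction.* Put $b_k=(1-\varepsilon)n_{k+1}$. Let $\tau$ be continuous on $[1,\infty)$, constant on each $[n_k,b_k]$, and of slope $\sqrt{2\rho}/n_k$ on each $[b_k,n_{k+1}]$. Its rise over $[n_k,n_{k+1}]$ is $\Delta_k=\varepsilon\sqrt{2\rho}\,n_{k+1}/n_k$.

On a real input $n\ge1$, let $c_j$ be the point of $[n_j,b_j]$ nearest to $n$. Let $J$ be the index for which $\tau(n_J)$ is nearest to $\tau(n)+N$. Given $J=j$, output $n_jY$ with $Y\sim Q_{c_j/n_j}$.

*Privacy.* As $n$ moves within $[n_k,b_k]$, the law of $J$ is fixed and only component $k$ changes. As $n$ moves within $[b_k,n_{k+1}]$, all $c_j$ are fixed and the output is a postprocessing of $\tau(n)+N$. On both intervals the output law is $\sqrt\rho/n_k$-Lipschitz for $d$. The triangle inequality extends this to $[n_k,n_{k+1}]$.

*Utility.* Let $n_k\le n<n_{k+1}$. Put $g=k$ if $n\le b_k$, and $g=k+1$ otherwise. Then $\tau(n_k)\le\tau(n)\le\tau(n_g)$ and $n_g\le2n$. Given $J=j$, the expected error is at most $r'c_j+|c_j-n|$. There are three cases.

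- If $k\le j\le g$, then $|c_j-n|\le2\varepsilon n$, so the error is at most $(r'+4\varepsilon)n$.
- If $j<k$, the error is at most $n$. This case has total probability at most $e^{-\Delta_{k-1}^2/8}\le q$.
- If $j>g$, the error is at most $2n_j\le4n\prod_{i=g}^{j-1}(n_{i+1}/n_i)$. The event $J=j$ requires $N\ge\frac12\sum_{i=g}^{j-1}\Delta_i$, so its probability is at most $\prod_{i=g}^{j-1}e^{-\Delta_i^2/8}$. Its contribution is at most $4nq^{j-g}$.

The total expected error is at most $(r'+5\varepsilon)n$.

*Count zero.* At each $n\ge1$, replace the output by $0$ with probability $\varepsilon$. The error stays below $rn$. At count zero, run the unmodified mechanism for count one and replace its output by $0$ with probability $1-r/2$. The error is at most $r(1+r)/2<r$.

The laws at counts zero and one are mixtures of the same two laws with positive weights, so their distance is finite. Set $v(0)=v(1)$ to the larger of $\rho$ and the square of that distance. ∎

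### 4.1 Soft thresholding near $r=1$

When $r$ is close to one, the constant output $1$ is accurate enough until $\theta$ reaches about $1/(1-r)$. A rare large output extends this range at very little privacy cost.

**Proposition 4.4 (Large-error upper bound).** *As $\delta=1-r\downarrow0$,*
$$B(r)\le(1+o(1))\frac{\omega^2\delta^2}{4\log(1/\delta)}.$$

*Proof.* Fix $\beta'>\beta>\omega$, and put $b=\omega/\beta$ and $m=(1-b)/2$. Minimizing over $x$ and using $\log(1/\omega)=1+\omega$ gives
$$1+be^{\beta x}-x\ge2m\qquad(x\in\mathbb R).\tag{6}$$
Fix $0<\eta<1$ with $2e^{-(1/\eta-1)\beta m}\le m$.

Let $\Lambda(y)=\mathbb E[N-y]_+$. The Gaussian tail bound $1-\Phi(y)\le\varphi(y)/y$ gives $(\log\Lambda)'(y)\le-y$ for $y>0$. Also $\log\Lambda(y)\sim-y^2/2$ as $y\to\infty$. Define $\sigma$ and $z$ by
$$\sigma=\frac{\sqrt{2\log(1/\delta)}}{\beta'\delta},\qquad \eta\sigma\Lambda(z)=b.$$
Then $z\sim\sqrt{2\log(1/\delta)}$. For small $\delta$ we therefore have $z>1$ and $z-\frac12\ge\beta\delta\sigma$.

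At $\theta=1+u$, release
$$Y=1+\eta\,[u+\sigma N-\sigma z]_+.$$
This is a postprocessing of $\theta+\sigma N$, so it meets the privacy condition with $\rho=1/(2\sigma^2)$. Put
$$G(u)=\mathbb E(Y-1)=\eta\sigma\Lambda\Big(z-\frac u\sigma\Big),\qquad H(u)=\mathbb E[Y-\theta]_+=\eta\sigma\Lambda\Big(z+\frac{(1/\eta-1)u}\sigma\Big).$$
The expected error is $u-G+2H$. Thus the utility condition is
$$1+G(u)-\delta u-2H(u)\ge\delta.\tag{7}$$

Integrating the bound on $(\log\Lambda)'$ gives
$$G(u)\ge be^{\beta\delta u}\quad(0\le u\le\sigma),\qquad H(u)\le be^{-(1/\eta-1)\beta\delta u}\quad(u\ge0).$$
For $u\ge\sigma$, convexity gives $G'(u)\ge b(e^{\beta\delta\sigma}-1)/\sigma$. This exceeds $\delta$ for small $\delta$, because $\delta\sigma\to\infty$. Together with (6), it follows that $1+G(u)-\delta u\ge2m$ for all $u\ge0$.

If $\delta u\ge m$, then $2H\le m$, so the left side of (7) is at least $m$. If $\delta u\le m$, then $G\ge b\ge H$, so it is at least $1-b-m=m$. Hence (7) holds for all small $\delta$, and $B(r)\le\beta'^2\delta^2/(4\log(1/\delta))$. Let $\beta'\downarrow\omega$. ∎

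## 5. Exact variational formulas

The two constructions lose nothing. In this section $v$ is finite and nonincreasing, and we assume only
$$\mathbb E|Y_n-n|\le rn,\qquad d(Y_n,Y_{n+1})^2\le v(n+1)\qquad(n\ge1).\tag{8}$$

**Theorem 5.1 (Multiplicative noise is optimal).** *Under (8), $\limsup n^2v(n)\ge M(r)$. Hence $\overline C(r)=M(r)$.*

*Proof.* Let $\rho>\limsup n^2v(n)$. Put $W_u=e^{-u}[Y_{\lceil e^u\rceil}]_+$, so that $\mathbb E|W_u-1|\le r+2e^{-u}$. For fixed $h>0$ and all large $u$, the triangle inequality gives
$$d(e^hW_{u+h},W_u)\le\sum_{\lceil e^u\rceil<j\le\lceil e^{u+h}\rceil}\sqrt{v(j)}\le\sqrt\rho\,h.$$

Average the laws of $W_u$ over $u\in[T,2T]$. These averages are tight. Along a sequence $T\to\infty$, they converge weakly to the law of some $W\ge0$ with $\mathbb E|W-1|\le r$. Shifting the averaging interval by $h$ changes the average by at most $h/T$ in total variation. The mixture bound and lower semicontinuity therefore give
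$$d(e^hW,W)\le\sqrt\rho\,|h|$$
for $h>0$, and then for all $h$ by rescaling.

It remains to obtain a smooth density and a strict error bound. The variable $W$ has no atom at $1$, since otherwise it would have one at every positive number. Also $\Pr(W=0)<1$, because $r<1$. Thus $\mathbb E|W^\gamma-1|<r$ for every $0<\gamma<1$. With a second standard normal $N'$, set
$$X=\log\big(W^\gamma+e^{\tau N-\tau^2}\big)+\varepsilon N'.$$
This variable has a positive smooth density $f$. Since $\mathbb Ee^{\tau N-\tau^2}=e^{-\tau^2/2}$, we have $\mathbb E|e^X-1|<r$ for large $\tau$ and small $\varepsilon>0$.

Shifting $X$ by $h$ amounts to multiplying $W$ by $e^{h/\gamma}$ and shifting $\tau N$ by $h$. By composition and Lemma 3.1, $\rho(f)\le\rho/\gamma^2+1/(2\tau^2)$. Letting $\tau\to\infty$ and then $\gamma\uparrow1$ gives $M(r)\le\rho$. Proposition 3.2 supplies the matching upper bound. ∎

**Theorem 5.2 (Paths determine the lower coefficient).** *Under (8), $\liminf n^2v(n)\ge B(r)$. Hence $\underline C(r)=B(r)$.*

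*Proof.* Suppose $m_j^2v(m_j)\le\rho$ along a sequence $m_j\to\infty$. Let $Q^j_\theta$ be the law of $Y_{\lceil\theta m_j\rceil}/m_j$. Its mean distance from $\theta$ is at most $r\theta+2/m_j$. Since $v$ is nonincreasing,
$$d(Q_\theta^j,Q_{\theta'}^j)\le\sqrt\rho\,\big(|\theta-\theta'|+1/m_j\big)\qquad(\theta,\theta'\ge1).$$
For each $\theta$ these laws are tight. By the theorems of Prokhorov and Tychonoff, a subnet converges weakly for all $\theta$ at once. Lower semicontinuity shows that the limit is an $(r,\rho)$-path. Proposition 4.3 supplies the matching upper bound. ∎

## 6. Lower bounds for every mechanism: two counts, an interval, then all scales

By Section 5, it suffices to bound $B$ and $M$ from below.

### 6.1 Two counts and a rare event

Replacing Pinsker's inequality by (3) brings in all Rényi orders. This makes a two-count test exact as $r\uparrow1$.

**Proposition 6.1 (Two-count bound).** *For $0<r<1$ and $\delta=1-r$,*
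$$B(r)\ge\frac{\omega^2\delta^2}{4r^2\log(e/\delta)}.$$

*Proof.* Put $K=1+1/\omega$. Then $\log(K-1)=\omega K$ and $K/\sqrt{K-1}=2.42\ldots<e$. Let $u=Kr/\delta$ and $T(y)=\min\{1,[y-1]_+/u\}$. We have $T(y)\le|y-1|/u$ and $1-T(y)\le|y-1-u|/u$. Hence any $(r,\rho)$-path satisfies
$$\mathbb E_1T\le\frac\delta K,\qquad \mathbb E_{1+u}T\ge1-\frac{r(1+u)}u=\frac{(K-1)\delta}K.$$
Apply (3), and use $\sqrt x-\sqrt y\ge(x-y)/\sqrt{2(x+y)}$ for $x\ge y>0$:
$$u\sqrt\rho\ge\sqrt{\log\frac K\delta}-\sqrt{\log\frac K{(K-1)\delta}}\ge\frac{\omega K}{2\sqrt{\log(e/\delta)}}.\qquad∎$$

### 6.2 An interval of counts and the Airy score

For small $r$ we test with $w$. A budget that is too small would force the mean of this test to become infinite within a bounded interval.

**Proposition 6.2 (Interval bound).** *For $0<r<1$ and every $L>0$,*
$$B(r)\ge\frac A{r^2(1+L)^2}-\frac{2\pi^2}{L^2}.$$
*In particular, $B(r)\ge Ar^{-2}[1-4r^{2/3}]_+^3$.*

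*Proof.* Take an $(r,\rho)$-path and $s>0$. Put
$$g_\theta(y)=w\big((y-\theta)/s\big),\qquad b(\theta)=\mathbb E_\theta g_\theta,\qquad V(\theta)=\operatorname{Var}_\theta g_\theta.$$
These are finite because $w^2\le|x|$. The Rényi bound of order two gives $\chi^2(Q_{\theta+h}\|Q_\theta)\le e^{2\rho h^2}-1$. By Cauchy–Schwarz,
$$\big|b(\theta+h)-\mathbb E_\theta g_{\theta+h}\big|\le\sqrt{(e^{2\rho h^2}-1)\operatorname{Var}_\theta g_{\theta+h}}.$$
Since $w$ is $C^1$ with bounded derivative, $b$ is continuous and its upper right Dini derivative satisfies
$$sD^+b\le s\sqrt{2\rho V}-\mathbb E_\theta w'\big((Y-\theta)/s\big).$$
By (4), the last expectation is at least $V+b^2+a-r\theta/s$. Also $s\sqrt{2\rho V}-V\le\rho s^2/2$. On $[1,1+L]$ we obtain
$$sD^+b\le-(\kappa+b^2),\qquad \kappa=a-\frac{r(1+L)}s-\frac{\rho s^2}2.$$

If $\kappa>0$, then $\arctan(b/\sqrt\kappa)$ falls by at least $L\sqrt\kappa/s$ across this interval. It can fall by at most $\pi$. Thus $\kappa\le\pi^2s^2/L^2$, and this also holds when $\kappa\le0$. Choosing $s=3r(1+L)/(2a)$ gives the first claim.

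For the second, suppose $q=4r^{2/3}<1$. Take $L=q/(1-q)$ and use $2\pi^2<64A=Aq^3/r^2$. ∎

### 6.3 All scales at once

We use the following result of Chen, Pandey and Awan (2026, Theorems 6 and 7). There is a function $\mu$, with $\mu(\rho)\sim\sqrt{\pi\rho}$ as $\rho\downarrow0$, such that $d(P,Q)^2\le\rho$ implies
$$\big|\Phi^{-1}(P(E))-\Phi^{-1}(Q(E))\big|\le\mu(\rho)\tag{9}$$
whenever both probabilities lie in $(0,1)$.

**Proposition 6.3 (Quantile bounds).** *For $0<r<1$,*
$$M(r)\ge\max\Big\{\frac1{4\log\frac2{1-r}},\ \frac1{\pi\sigma_r^2}\Big\}.$$

*Proof.* Let $\mathbb E|e^X-1|<r$ and $\rho=\rho(f)<\infty$. Suppose $k$ is increasing and $(1/\lambda)$-Lipschitz, and put $Z=k(X)$. Then $\lambda(Z-k(0))$ lies between $0$ and $X$. If $z$ satisfies $\mathbb E[e^{\lambda Z}\operatorname{sgn}(Z-z)]\ge0$, it follows that
$$r>\mathbb E\big|e^{\lambda(Z-k(0))}-1\big|\ge\mathbb E\big[(e^{\lambda(Z-k(0))}-1)\operatorname{sgn}(Z-z)\big]\ge1-2\Pr(Z\ge z).\tag{10}$$

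First take $k(x)=\sqrt{-\log\Pr(X>x)}$. By (3) and Lemma 3.1, we may use $\lambda=\rho^{-1/2}$. Here $Z$ has density $2ye^{-y^2}$ on $y>0$. Multiplying by $e^{\lambda y}$ gives a multiple of $[y]_+e^{-(y-\lambda/2)^2}$, which has at least half its mass above $\lambda/2$. Thus (10) with $z=\lambda/2$ gives $r>1-2e^{-1/(4\rho)}$, which is the first bound.

Next take $k(x)=\Phi^{-1}(\Pr(X\le x))$. Applying (9) to shifts $h\to0$ gives $k'\le\sqrt{\pi\rho}$. Now $Z$ is standard normal, and we may use $z=\lambda=(\pi\rho)^{-1/2}$. Then (10) gives $r>2\Phi(\lambda)-1$, so $\lambda<\sigma_r$. ∎

**Proposition 6.4 (A bounded remainder).** *For $0<r<1$, $M(r)\ge A/r^2-5$.*

*Proof.* Take $X$ and $\rho$ as above. The score has second moment at most $2\rho$, so $\int((\sqrt f)')^2\le\rho/2$. Let $\phi$ be the symmetric decreasing rearrangement of $\sqrt f$, and let $X^*$ have density $\phi^2$. The Pólya–Szegő inequality gives $\int\phi'^2\le\rho/2$.

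For $0<u<1$, the interval $\{|e^x-1|\le u\}$ has the same length as the centered interval $\{\tanh|x|\le u\}$. The latter has at least as much probability under $X^*$ as the former has under $X$. Hence $\mathbb E\tanh|X^*|<r$.

For a bounded $C^1$ function $g$ with bounded derivative, expanding $\int(\phi'+g\phi)^2\ge0$ gives
$$\rho/2\ge\mathbb E\,(g'-g^2)(X^*).$$
Fix $\lambda>0$, write $t=\tanh x$ and $y=\lambda|t|$, and take $g(x)=\lambda(1-t^2)w(\lambda t)$. By (4),
$$g'-g^2=\lambda^2(a-y)+\big[(2-t^2)y^2(y-a)-2(1-t^2)yw(y)\big].$$
For fixed $y\ge0$, the bracket is affine in $t^2\in[0,1]$. At $t^2=1$ it is at least $-4a^3/27$. At $t^2=0$, the bound $2yw(y)\le2y^{3/2}\le y^2+y$ shows that it is at least $2y^3-3.04y^2-y$, whose minimum on $y\ge0$ is $-2.12\ldots$. The bracket is therefore at least $-5/2$, and
$$\rho/2\ge a\lambda^2-r\lambda^3-5/2.$$
Choose $\lambda=2a/(3r)$. ∎

## 7. Why log-Gaussian noise is not optimal, and no budget is best

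Corollary 3.4 beats log-Gaussian noise for small $r$. A perturbation at the kink of the absolute-error loss does so for every $r$.

**Proposition 7.1 (Strict improvement).** *For $0<r<1$, $M(r)<1/(2\sigma_r^2)$.*

*Proof.* Write $\sigma=\sigma_r$. Let $b$ be smooth and compactly supported, with $0\le b\le b(\sigma)=1$. For small $|\varepsilon|$, define
$$\nu_\varepsilon=\varphi-\varepsilon b^{(4)},\qquad T_\varepsilon(s)=\varphi(s)+\varepsilon\big(sb'''(s)-b''(s)\big),\qquad x_\varepsilon(s)=\int_\sigma^s\frac{\nu_\varepsilon}{T_\varepsilon}.$$
Then $\nu_\varepsilon$ is a positive density, $T_\varepsilon>0$, and $T_\varepsilon'=-s\nu_\varepsilon$. The map $x_\varepsilon$ is a smooth increasing bijection of $\mathbb R$.

Let $S\sim\nu_\varepsilon$ and $X_\varepsilon=x_\varepsilon(S)$. At the point $x_\varepsilon(s)$, the density of $X_\varepsilon$ is $T_\varepsilon(s)$ and its score is $s$. For $\varepsilon\ge0$,
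$$\mathbb Ee^{tS}=e^{t^2/2}-\varepsilon t^4\int e^{ts}b(s)\,ds\le e^{t^2/2}.$$
So the density of $X_\varepsilon$ has $\rho\le1/2$.

Put $E(\varepsilon)=\mathbb E|e^{\sigma X_\varepsilon}-1|$. Since $X_0$ has the law of $N-\sigma$, we have $E(0)=2\Phi(\sigma)-1=r$ (Fitzsimons, 2026, Lemma 4.1). Let $V(s)=|e^{\sigma(s-\sigma)}-1|$ and $\xi=\partial_\varepsilon x_\varepsilon|_{\varepsilon=0}$. The function $\xi$ is bounded, and $\varphi\xi'=-b^{(4)}-sb'''+b''$. Since $x_\varepsilon(s)$ always has the sign of $s-\sigma$, we may differentiate under the integral:
$$E'(0)=-\int Vb^{(4)}+\int V'\varphi\,\xi.$$

Define $m(s)=\sigma e^{-\sigma^2/2}\,\Phi(-|s-\sigma|)/\varphi(s)$. Away from $\sigma$ we have $(m\varphi)'=-V'\varphi$, or equivalently $m'=sm-V'$. Integration by parts gives
$$E'(0)=\int(V'+m'-sm)\,b'''+\int mb''=\int mb''.$$
The function $m$ is continuous and smooth up to $\sigma$ from each side, and $m'$ jumps by $-2\sigma$ there. Hence
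$$E'(0)=-2\sigma+\int_{s\ne\sigma}m''b,$$
which is negative when the support of $b$ is narrow enough.

Thus $E(\varepsilon)<r$ for some small $\varepsilon>0$. By continuity, $\sigma'X_\varepsilon$ still meets the error constraint for some $\sigma'>\sigma$. Its density has $\rho\le1/(2\sigma'^2)$. ∎

Fitzsimons (2026) also leaves a pointwise-optimal budget unidentified. None exists, even asymptotically.

**Proposition 7.2 (Separation of the coefficients).** *For $0<r<1$, $B(r)<M(r)$. Consequently, for every feasible $v$ there is a feasible $\tilde v$ with $\limsup_n v(n)/\tilde v(n)>1$.*

*Proof.* Let $W=e^X$ satisfy $\mathbb E|W-1|<r$ and $\rho(f)\le M(r)+1$. Since $\mathbb EW<2$, Markov's inequality gives $\Pr(W\le4)\ge1/2$. Applying (3) to $W$ and $8W$ gives $\Pr(W\le1/2)\ge2c$, where $c>0$ depends only on $r$. Therefore $\mathbb E[W-1]_+\le r-c$.

Put $\theta_0=1+c/3$, and at $\theta\ge1$ release
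$$Y=\max\{1,\ \max\{\theta,\theta_0\}\,W\}.$$
For $\theta\ge\theta_0$, the expected error is at most $r\theta$. For $\theta\le\theta_0$, it is at most
$$\mathbb E[W-1]_++(\theta_0-1)(\mathbb EW+1)\le r.$$
The map $\theta\mapsto\log\max\{\theta,\theta_0\}$ is $(1/\theta_0)$-Lipschitz, so this is an $(r,\rho(f)/\theta_0^2)$-path. Taking the infimum over $f$ gives $B(r)\le M(r)/\theta_0^2$. This is less than $M(r)$, which is positive by Proposition 6.3.

Now fix $B(r)<\rho<M(r)$ and a feasible $v$. By Theorem 5.1, there is a sequence $(n_k)$, sparse enough for Proposition 4.3, with $\liminf_k n_k^2v(n_k+1)\ge M(r)$. That proposition supplies a feasible $\tilde v$ with $\tilde v(n_k+1)=\rho/n_k^2$. ∎

## 8. Conclusion

The small-error coefficient of the larger-groups problem is $C_\star=(2a/3)^3$, and Airy noise in log space achieves it. At fixed tolerance there are two optimal coefficients, because a mechanism can favor selected counts. Their ratio $\underline C(r)/\overline C(r)$ tends to one as $r\downarrow0$ and is asymptotic to $\omega^2(1-r)^2$ as $r\uparrow1$. What remains open is an explicit solution of the variational problems $M(r)$ and $B(r)$ at intermediate tolerances.
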